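# The Pairwise Matching Design is Within a Factor of Four of the Best Design at Every Quantile of the Squared Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the difference-in-means estimator in a two-arm experiment with equal allocation. Performance is measured by the *simultaneous tail criterion* of Kapelner, Krieger and Azriel (2024), a quantile of the squared error over both the assignments and the noise. We ask how much pairwise matching loses against the best of all designs, chosen with full knowledge of the response distributions. When paired subjects have the same distribution, we prove that it loses at most a factor of four, at every sample size and quantile and without moment assumptions. No design guarantees a smaller factor, so pairwise matching is exactly minimax for this ratio. The bound extends to inexact pairs with an explicit remainder.

We then describe the best design. Under moment and regularity conditions, we compute the loss to second order and find a transition at the quantile level $\mathbb P(\chi^2_1\le 3/2)\approx .78$. Above this level, the best design asymptotically assigns subjects by the sign of their residual in a least absolute deviation regression of third cumulants on means. In standard incidence, proportion and survival models, it keeps almost every matched pair in the same arm. Under infinite variance, its advantage is of first order and can be arbitrarily close to four.

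*Keywords:* experimental design, pairwise matching, tail criterion, minimax design, symmetrization inequality, heavy tails

## 1 Background

We consider an experiment in which $2n$ *subjects* are divided equally between two *arms*, treatment and control. An *allocation* is a vector $\boldsymbol w\in\{-1,+1\}^{2n}$ whose entries sum to zero, with $+1$ denoting treatment. A *design* is a random allocation $\boldsymbol W$. After the responses are recorded, the sample average treatment effect $\tau$ is estimated by the difference $\hat\tau$ between the arm means.

An experimenter draws one allocation and sees one realization of the noise. Kapelner et al. (2024) therefore proposed judging a design by a quantile of $(\hat\tau-\tau)^2$ over both sources of randomness. They regarded the unrestricted optimization as intractable and compared block designs. Herein we compare pairwise matching with the unrestricted optimum. We first review the senses in which pairwise matching is known to be optimal.

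### 1.1 Earlier Optimality Results

The pairwise matching design (PM; Greevy et al., 2004) forms $n$ pairs of similar subjects and splits each pair between the arms by an independent fair coin. It is more restricted than balanced complete randomization (BCRD). It is less restricted than perfect balance (PB), which uses one optimized allocation and its mirror image.

Most results on PM concern variance. Bai (2022) proved that pairing on the expected sum of the potential outcomes minimizes mean squared error (MSE) among stratified designs. Kapelner et al. (2023) obtained block optimality and a minimax MSE property for incidence responses. Kallus (2018) derived PM from the worst-case imbalance over Lipschitz mean functions. Armstrong (2022), Bai et al. (2023) and Azriel et al. (2026) give first-order efficiency bounds that close matching attains within wide classes of designs. Cytrynbaum (2026) shows that matching approaches such bounds slowly when there are many covariates.

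Tail criteria for designs were studied by Kapelner et al. (2021) and Azriel et al. (2022), who average over assignments before taking a quantile over the noise. Kapelner et al. (2024) take the quantile over both. They approximate it by the mean plus a multiple of the standard deviation. Under bounded fourth moments, they show that PM asymptotically minimizes this approximation among block designs.

We know of no earlier finite-sample comparison of the exact quantile under PM with its minimum over all designs, and of no description of the minimizer for skewed responses.

### 1.2 The Price of Matching

Why might one decline to split two identical subjects? Let their contributions to the error be independent copies $X$ and $X'$. Splitting them contributes $X-X'$. Keeping them together contributes $X+X'$, whose location can be offset by the allocation of the other subjects. The two choices have the same variance. But the sum can be skewed, and a skewed distribution can fit a given probability into a shorter interval.

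Matching therefore has a price that variance does not detect. We show that the worst-case price is exactly a factor of four in squared error, and that every design pays at least this much in some model. The upper bound rests on a two-distribution form of a symmetrization inequality of Dong et al. (2015). We also compute the price in large experiments. It is of relative order $1/n$ for light-tailed responses and does not vanish for heavy-tailed ones.

Section 2 gives the setting, Section 3 states the results, Section 4 evaluates them in examples and Section 5 concludes. The proofs are in the Supplementary Material.

## 2 Problem Setup

The covariates are fixed. Subject $i$ has random potential outcomes $(Y_{T,i},Y_{C,i})$, independent across subjects and independent of $\boldsymbol W$. The estimand and estimator are

$$\tau:=\frac1{2n}\sum_{i=1}^{2n}(Y_{T,i}-Y_{C,i}),\qquad \hat\tau:=\frac1n\sum_{W_i=1}Y_{T,i}-\frac1n\sum_{W_i=-1}Y_{C,i}.$$

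With $V_i:=Y_{T,i}+Y_{C,i}$,

$$\hat\tau-\tau=\frac{S_{\boldsymbol W}}{2n},\qquad S_{\boldsymbol W}:=\sum_{i=1}^{2n}W_iV_i .$$

A *model* is a choice of distributions for $V_1,\dots,V_{2n}$. For $q\in(0,1)$, let

$$t_q(\boldsymbol W):=\min\{t\ge0:\ \mathbb P(|S_{\boldsymbol W}|\le t)\ge q\},\qquad T_q(\boldsymbol W):=\frac{t_q(\boldsymbol W)^2}{4n^2}.$$

Thus $T_q$ is the exact simultaneous tail criterion. Its minimum over all designs in a given model is $T_q^*$, and the minimum of $t_q$ is $t_q^*$.

PM uses the pairs $\{2j-1,2j\}$, $j=1,\dots,n$. A model is *exactly matched* if $V_{2j-1}$ and $V_{2j}$ have the same distribution for every $j$. It is *ordered* if $V_1\le_{st}\dots\le_{st}V_{2n}$ in the usual stochastic order.

Kapelner et al. (2024) use five response types: continuous (normal), incidence (Bernoulli), proportion (beta), count (Poisson) and survival (Weibull). In each, the two potential outcomes are independent and stochastically increasing in a linear predictor. All five models are therefore ordered once the subjects are sorted by that predictor.

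## 3 Analyzing Designs

### 3.1 Randomness Alone Does Not Improve the Criterion

The probability $\mathbb P(|S_{\boldsymbol W}|\le t)$ is an average over allocations. Hence $T_q^*$ is attained by a single allocation $\boldsymbol w$. Choosing $\pm\boldsymbol w$ by a fair coin makes $\hat\tau$ unbiased without changing the criterion.

This appears to conflict with Section 3.4.2 of the arXiv version of Kapelner et al. (2024), where the squared error has four times the limiting variance under PB that it has under PM. That gap comes from a dropped factor. In their Section A.3, the variance of $2\sum_{i<j}\zeta_i\zeta_jd_id_j$, for independent signs $\zeta_i$, should be $4\sum_{i<j}d_i^2d_j^2$. Restoring the 4 changes their constant $\bar\rho^2/8$ to $\bar\rho^2/2$, which is their value for PB. Their conclusion about block designs is unaffected. The factor of four below is unrelated and goes in the opposite direction.

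### 3.2 PM is Minimax Among All Designs

The best allocation depends on the model, which the experimenter does not know. We therefore judge a design by its worst ratio to $T_q^*$. Section A.2 proves our main result.

**Theorem 3.1.** *Let $n\ge2$ and $q\in(0,1)$.*

*(a) In every exactly matched model, $T_q(\mathrm{PM})\le4T_q^*$.*

*(b) For every design $\boldsymbol W$, there is an exactly matched model in which $T_q(\boldsymbol W)\ge4T_q^*$ and $T_q(\boldsymbol W)>0$.*

*Consequently, with the convention $0/0=1$,*

$$\min_{\boldsymbol W}\ \sup_{\text{exactly matched models}}\ \frac{T_q(\boldsymbol W)}{T_q^*}=4,$$

*and PM attains the minimum.*

Any other block design leaves some pair unsplit with probability at least $1/3$. Setting $V_i=1$ on that pair and $V_i=0$ elsewhere shows that its worst ratio is infinite when $q>2/3$.

Pairs are rarely exact, and then a purely multiplicative bound is impossible: without noise, the best allocation can have zero error while PM does not. For $r>0$, we measure mismatch by

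$$\delta(r):=\sum_{j=1}^n\inf\mathbb E\min\Big\{1,\frac{(X_j-X_j')^2}{r^2}\Big\},\qquad \varepsilon(r):=\sup_x\big\{\mathbb P(V_{2n}>x+r)-\mathbb P(V_1>x)\big\}.$$

The $j$th infimum is over couplings $(X_j,X_j')$ of the distributions of $V_{2j}$ and $V_{2j-1}$. Section A.3 proves the next two results.

**Theorem 3.2.** *For every model, every design $\boldsymbol W$, and all $t\ge0$ and $r>0$,*

$$\mathbb P(|S_{\mathrm{PM}}|>2t+r)\le\mathbb P(|S_{\boldsymbol W}|>t)+\delta(r).$$

*In an ordered model, $\delta(r)$ may be replaced by $2\varepsilon(r)$.*

The first bound applies to any pairing, on any number of covariates. In the second, the remainder involves only the two extreme subjects and does not accumulate over the pairs. For nonnegative responses, $\varepsilon(r)\le\mathbb P(V_{2n}>r)$.

**Corollary 3.2.1.** *In an ordered incidence or proportion model, for all $n$ and $q$,*

$$\sqrt{T_q(\mathrm{PM})}\le2\sqrt{T_q^*}+\frac1n.$$

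*Conversely, let $c,K\ge0$. Suppose that for each $n$ and $q$ there is a design satisfying $\sqrt{T_q(\boldsymbol W)}\le c\sqrt{T_q^*}+K/n$ in all ordered incidence models. Then $c\ge2$.*

### 3.3 The Best Design Keeps Similar Subjects Together

We now let $n\to\infty$, allowing the distributions to depend on $n$. Let $\mu_i$, $\rho_i$ and $\kappa_i$ be the mean, variance and third cumulant of $V_i$. Put

$$s_n^2:=\sum_{i=1}^{2n}\rho_i,\qquad D_n^2:=\sum_{j=1}^n(\mu_{2j}-\mu_{2j-1})^2.$$

**Assumption 3.1.** There is a constant $M$ with $|\mu_i|\le M$ for all $i$ and $n$. The empirical distribution of the $\mu_i$ converges weakly to a distribution $\nu$ whose support has infinitely many points.

**Assumption 3.2.** The moments $\mathbb E(V_i-\mu_i)^4$ are uniformly bounded, $s_n^2/(2n)\to\bar\rho>0$, and $D_n^2=o(n)$.

**Assumption 3.3.** For some $c_0>0$, the bound $\prod_i|\mathbb Ee^{\mathrm i\theta V_i}|\le(1+\theta^2)^{-c_0n}$ holds either for all real $\theta$ (the *continuous case*), or for $|\theta|\le\pi$ with all $V_i$ integer-valued (the *lattice case*).

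Assumption 3.2 consists of the moment and matching conditions of Kapelner et al. (2024). Assumption 3.3 holds for all five response types when a positive fraction of the subjects have parameters in a compact subset of the parameter space. For those subjects, $-\log|\mathbb Ee^{\mathrm i\theta V_i}|/\log(1+\theta^2)$ is bounded away from zero on the required range. This follows near zero from the positive variance, on compact sets from continuity, and at infinity from the at least polynomial decay of the normal, beta and Weibull characteristic functions.

Regress the third cumulants on the means by least absolute deviations:

$$\Gamma_n:=\min_{a_0,a_1}\frac1{2n}\sum_{i=1}^{2n}|\kappa_i-a_0-a_1\mu_i|.$$

Let $e_i$ be the residuals at a minimizer, and define

$$\Delta_n(z):=\frac1{2n\bar\rho}\left(D_n^2+\frac{(2z^2-3)_+}{18}\,\frac{\Gamma_n^2}{\bar\rho^2}\right).$$

We write $\phi$ and $\Phi$ for the standard normal density and distribution function. Section A.5 proves the following.

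**Theorem 3.3.** *Suppose Assumptions 3.1–3.3 hold.*

*(a) Let $t_n/s_n\to z>0$, with $t_n\in\mathbb Z+\frac12$ in the lattice case. Then*

$$\mathbb P(|S_{\mathrm{PM}}|>t_n)-\min_{\boldsymbol W}\mathbb P(|S_{\boldsymbol W}|>t_n)=z\phi(z)\Delta_n(z)+o\Big(\frac{1+D_n^2}{n}\Big).$$

*(b) In the continuous case, for fixed $q$ and $z=\Phi^{-1}((1+q)/2)$,*

$$\frac{T_q(\mathrm{PM})}{T_q^*}=1+\Delta_n(z)+o\Big(\frac{1+D_n^2}{n}\Big).$$

*(c) If $z^2>3/2$, any allocations attaining the minimum in (a), or the value $T_q^*$ in (b), satisfy*

$$\frac1{2n}\sum_{i:\,w_ie_i<0}|e_i|\to0,\qquad \boldsymbol w^\top\boldsymbol\mu=-\frac{(z^2-3)\Gamma_n}{6\bar\rho}+o(1),$$

*after exchanging the arms if necessary.*

The first term of $\Delta_n$ is the cost of imperfect pairs. It is negligible when the subjects are sorted by their means and the largest within-pair gap tends to zero, since then $D_n\to0$. The second term remains even for exact pairs. It appears when

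$$q>\mathbb P(\chi_1^2\le3/2)\approx.779.$$

That skewness affects the length of a shortest interval at relative order $1/n$ is classical (see Hall, 1988). Here the design chooses the skewness, and $\Gamma_n$ measures how much is available while the means stay nearly balanced.

For continuous responses with identically distributed errors, $\kappa_i$ is constant. For Poisson counts, $\kappa_i=\mu_i$. In both cases $\Gamma_n=0$, so PM with $D_n\to0$ is second-order optimal among all designs.

The other three response types behave differently. For incidence and proportion responses with no treatment effect, $\kappa_i$ is a cubic polynomial in $\mu_i$. For log-linear survival responses with skewed noise, it is a nonzero multiple of $\mu_i^3$.

**Corollary 3.3.1.** *In Theorem 3.3(c), suppose also that $\nu$ has no atoms and that $\kappa_i$ is a fixed polynomial of degree three in $\mu_i$. Then the optimal allocation splits only $o(n)$ of the $n$ pairs.*

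The proof shows that, apart from $o(n)$ subjects, this allocation cuts the range of the means into at most four bands and assigns whole bands to the arms.

### 3.4 Under Extreme Noise the Gap is of First Order

We now take a log-linear survival model with power-law noise, such as Pareto or log-logistic noise. Section A.6 proves that PM is no longer asymptotically optimal.

**Theorem 3.4.** *Let $V_i=\mu_i\xi_i$, where the $\mu_i>0$ satisfy Assumption 3.1. Let the $\xi_i$ be iid and nonnegative with mean one, and suppose $x^\alpha\mathbb P(\xi_1>x)\to C_0\in(0,\infty)$ for some $\alpha\in(1,2)$. Put*

$$\beta_*:=\frac{\min_{a_0,a_1}\int|m^\alpha-a_0-a_1m|\,d\nu(m)}{\int m^\alpha\,d\nu(m)}.$$

*Then, for any pairing,*

$$\lim_{q\to1}\lim_{n\to\infty}\frac{T_q(\mathrm{PM})}{T_q^*}=4\left[\Big(\frac{1+\beta_*}2\Big)^{\frac1{1+\alpha}}+\Big(\frac{1-\beta_*}2\Big)^{\frac1{1+\alpha}}\right]^{-2(1+\alpha)/\alpha}.$$

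*This limit exceeds one, and its supremum over $\nu$ is four.*

Thus the constant of Theorem 3.1 is also approached by continuous responses in a fixed regression model.

## 4 Numerical Illustrations

The following numbers are computed directly or from the formulas above.

**Four subjects.** Let $V_1=V_2=1/4$, let $V_3,V_4$ be Bernoulli$(\sqrt{.05})$, and take $q=.95$. Under PM, the squared error is $1/16$ with probability about $.35$ and zero otherwise. Treating subjects 3 and 4 together gives squared error $1/64$ with probability $.95$. The ratio of the criteria is exactly four.

**Light tails.** Let the two potential outcomes of subject $i$ be iid with mean $m_i=(i-\frac12)/(2n)$, so that $D_n^2=1/n$. Table 1 evaluates Theorem 3.3 at $q=.95$. The loss is small in these models. For survival with $2n=96$, the leading term is about $0.13\%$.

| Response type | Distribution | $\bar\rho$ | $\lim\Gamma_n$ | Limiting treated values of $m$ | $\lim 2n\Delta_n$ |
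|---|---|---|---|---|---|
| Continuous | $\mathcal N(m,1)$ | $2$ | $0$ | — | $0$ |
| Count | Poisson$(m)$ | $1$ | $0$ | — | $0$ |
| Incidence | Bernoulli$(m)$ | $1/3$ | $1/16$ | $(.146,.5)\cup(.854,1)$ | $.027$ |
| Proportion | Beta$(2m,2-2m)$ | $1/9$ | $1/96$ | $(.146,.5)\cup(.854,1)$ | $.021$ |
| Survival | Exponential, mean $m$ | $2/3$ | $3/8$ | $(0,.25)\cup(.75,1)$ | $.123$ |

*Table 1: The best allocation and the second-order loss of PM.*

**Heavy tails.** For $\alpha=1.5$ and $\beta_*=.5,\ .9,\ .99$, the limits in Theorem 3.4 are about $1.12$, $1.75$ and $2.76$.

## 5 Discussion

The simultaneous tail criterion gives different answers depending on what the experimenter knows. With known response distributions, the best design for a high quantile can be the opposite of matching. It makes the arms differ as much as possible in their third cumulants while keeping their means nearly equal. We regard this design as a benchmark. With light tails, its gain is small and requires controlling $\boldsymbol w^\top\boldsymbol\mu$ to within a constant.

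An experimenter who knows only which subjects are alike has good reason to use PM. For exact pairs, it is within a factor of four of the benchmark at all quantiles at once, and no design has a better guarantee at even one quantile. Lemma A.1 uses only the triangle inequality for the absolute value, so Theorem 3.1 also holds for vector responses under any norm.

Several questions remain. We do not know the sharp constant for log-concave responses at a fixed $q$, or under unequal allocation, or with more than two arms. We have also not described the best allocation when $1-q$ decreases with $n$, although Theorems 3.1 and 3.2 apply in that regime.

## References

Armstrong, T. B. (2022). Asymptotic efficiency bounds for a class of experimental designs. arXiv:2205.02726.

Azriel, D., Krieger, A. M., and Kapelner, A. (2022). The optimality of blocking designs in equally and unequally allocated randomized experiments with general response. arXiv:2212.01887.

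Azriel, D., Krieger, A. M., and Kapelner, A. (2026). Optimal designs with robust inference for binary treatment effects. arXiv:2607.05768.

Bai, Y. (2022). Optimality of matched-pair designs in randomized controlled trials. *American Economic Review*, 112:3911–3940.

Bai, Y., Liu, J., Shaikh, A. M., and Tabord-Meehan, M. (2023). On the efficiency of highly stratified experiments. arXiv:2307.15181.

Cytrynbaum, M. (2026). The limits of experimental design: Covariate balance beyond low dimension. arXiv:2608.18057.

Dong, Z., Li, J., and Li, W. V. (2015). A note on distribution-free symmetrization inequalities. *Journal of Theoretical Probability*, 28:958–967.

Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd edition. Wiley.

Greevy, R., Lu, B., Silber, J. H., and Rosenbaum, P. (2004). Optimal multivariate matching before randomization. *Biostatistics*, 5:263–275.

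Hall, P. (1988). Theoretical comparison of bootstrap confidence intervals. *Annals of Statistics*, 16:927–953.

Kallus, N. (2018). Optimal a priori balance in the design of controlled experiments. *Journal of the Royal Statistical Society B*, 80:85–112.

Kapelner, A., Krieger, A. M., and Azriel, D. (2023). The role of pairwise matching in experimental design for an incidence outcome. *Australian and New Zealand Journal of Statistics*, 65:379–393.

Kapelner, A., Krieger, A. M., and Azriel, D. (2024). The pairwise matching design is optimal under extreme noise and extreme assignments. arXiv:2402.07247.

Kapelner, A., Krieger, A. M., Sklar, M., Shalit, U., and Azriel, D. (2021). Harmonizing optimized designs with classic randomization in experiments. *The American Statistician*, 75:195–206.

Li, J. and Madiman, M. (2016). A combinatorial approach to small ball inequalities for sums and differences. arXiv:1601.03927.

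Samorodnitsky, G. and Taqqu, M. S. (1994). *Stable Non-Gaussian Random Processes*. Chapman and Hall.

Siegmund-Schultze, R. and von Weizsäcker, H. (2007). Level crossing probabilities I: One-dimensional random walks and symmetrization. *Advances in Mathematics*, 208:672–679.

---

# Supplementary Material

## A Technical Proofs

### A.1 A Lower Bound for All Designs

For identically distributed $A$ and $B$, the next lemma is an inequality of Dong et al. (2015), who built on Siegmund-Schultze and von Weizsäcker (2007). Li and Madiman (2016) extend it to groups. The form below can be deduced from the iid case by a mixture argument, but we give a direct proof.

**Lemma A.1.** *Let $A$ and $B$ be independent, with independent copies $A'$ and $B'$. For $t\ge0$,*

$$\mathbb P(|A+B|\le t)^2\le\mathbb P(|A-A'|\le2t)\,\mathbb P(|B-B'|\le2t).$$

*Proof.* Let $I$ be the indicator of $|A+B|\le t$. Put $f(a):=\mathbb P(|a+B|\le t)$ and $g(b):=\mathbb P(|A+b|\le t)$. Both $f(A)$ and $g(B)$ are almost surely positive on $\{I=1\}$, and we read the ratios below as zero off this event. By Cauchy–Schwarz,

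$$(\mathbb EI)^2\le\mathbb E\Big[I\,\frac{g(B)}{f(A)}\Big]\ \mathbb E\Big[I\,\frac{f(A)}{g(B)}\Big].$$

If $|a+b|\le t$, the triangle inequality gives $g(b)\le h(a):=\mathbb P(|A'-a|\le2t)$. Since $\mathbb E[I\mid A]=f(A)$, the first factor is at most $\mathbb Eh(A)=\mathbb P(|A-A'|\le2t)$. The second factor is bounded in the same way. ∎

Let $L:=\sum_jV_{2j-1}$ and $U:=\sum_jV_{2j}$, with independent copies $L'$ and $U'$. Define

$$\ell(u):=\min\{\mathbb P(|L-L'|>u),\ \mathbb P(|U-U'|>u)\}.$$

Fix $\boldsymbol w$ and apply the lemma to $A=\sum_jw_{2j-1}V_{2j-1}$ and $B=\sum_jw_{2j}V_{2j}$. The differences between the $V_i$ and their independent copies are independent and symmetric. Hence $A-A'$ has the law of $L-L'$ and $B-B'$ has the law of $U-U'$, whatever $\boldsymbol w$ is. Both factors in the lemma are then at most $1-\ell(2t)$. Averaging over $\boldsymbol w$ gives

$$\mathbb P(|S_{\boldsymbol W}|>t)\ge\ell(2t)\quad\text{for every design }\boldsymbol W.\tag{1}$$

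### A.2 Proof of Theorem 3.1

(a) In an exactly matched model, $S_{\mathrm{PM}}$, $L-L'$ and $U-U'$ have the same law. Equation 1 gives $\mathbb P(|S_{\mathrm{PM}}|>2t_q^*)\le1-q$, so $t_q(\mathrm{PM})\le2t_q^*$.

(b) Suppose first that $W_1=W_2$ almost surely. Take $V_1=V_2=1$ and all other $V_i=0$. Then $t_q(\boldsymbol W)=2$ and $t_q^*=0$.

Now suppose $\mathbb P(W_1\ne W_2)>0$. Let $p:=1-\sqrt{1-q}$, and let $k\ge1$ be the largest integer with $kp<1$. Let $X$ take each value $0,\dots,k-1$ with probability $p$, and the value $k$ with probability $1-kp\le p$. For an independent copy $X'$, we have $\mathbb P(X=X')\le p<q$, whereas

$$\mathbb P(X+X'\in\{k-1,k\})=kp^2+(k-1)p^2+2p(1-kp)=2p-p^2=q.$$

Consider the exactly matched model

$$V_1=V_2=\frac{2k-1}4,\qquad V_3=X,\quad V_4=X',\qquad V_{2j-1}=V_{2j}=3^jk\quad(j\ge3).$$

There are three kinds of allocation.

1. Some pair $j\ge3$ is unsplit. The pairs $j\ge3$ then contribute a nonzero multiple of $54k$. The first four subjects contribute at most $3k$ in absolute value, so $\mathbb P(|S_{\boldsymbol w}|<1)=0$.
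2. Every pair is split. Then $|S_{\boldsymbol w}|=|X-X'|$, so $\mathbb P(|S_{\boldsymbol w}|<1)<q$.
3. The pairs $j\ge3$ are split and $w_1=w_2=-w_3=-w_4$. Then $|S_{\boldsymbol w}|=|X+X'-k+\frac12|$, so $\mathbb P(|S_{\boldsymbol w}|<1)=\mathbb P(|S_{\boldsymbol w}|\le\frac12)=q$.

The third kind gives $t_q^*\le1/2$. The design $\boldsymbol W$ puts positive probability on the first two kinds together. Hence $\mathbb P(|S_{\boldsymbol W}|<1)<q$, and $t_q(\boldsymbol W)\ge1$. ∎

### A.3 Proofs of Theorem 3.2 and Corollary 3.2.1

By Equation 1, it suffices to bound $\mathbb P(|S_{\mathrm{PM}}|>u+r)$ by $\ell(u)$ plus the stated remainder, for $u\ge0$.

*General models.* Write $S_{\mathrm{PM}}=\sum_j\zeta_j(V_{2j}-V_{2j-1})$ with independent fair signs $\zeta_j$. Independently over $j$, couple $V_{2j}$ with a variable $\tilde V_j$ having the law of $V_{2j-1}$, keeping this couple independent of $V_{2j-1}$ and of the signs. With $d_j:=V_{2j}-\tilde V_j$,

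$$S_{\mathrm{PM}}=\sum_j\zeta_j(\tilde V_j-V_{2j-1})+\sum_j\zeta_jd_j.$$

The first sum has the law of $L-L'$. By Chebyshev's inequality conditional on the $d_j$,

$$\mathbb P\Big(\Big|\sum_j\zeta_jd_j\Big|>r\Big)\le\mathbb E\min\Big\{1,\sum_j\frac{d_j^2}{r^2}\Big\}\le\sum_j\mathbb E\min\Big\{1,\frac{d_j^2}{r^2}\Big\}.$$

A union bound and the infimum over couplings give the bound $\mathbb P(|L-L'|>u)+\delta(r)$. Exchanging odd and even indices gives the same bound with $U$ in place of $L$.

*Ordered models.* Let $N:=\sum_{j=2}^nV_{2j-1}$. Then $L=V_1+N$. Since $V_{2j}\le_{st}V_{2j+1}$, we also have $U\le_{st}V_{2n}+N$. Conditioning on $N$ gives

$$\mathbb P(U>x+r)\le\mathbb P(L>x)+\varepsilon(r)\quad\text{for all }x.\tag{2}$$

Taking complements and left limits gives

$$\mathbb P(L<x-r)\le\mathbb P(U<x)+\varepsilon(r)\quad\text{for all }x.\tag{3}$$

For any allocation that splits every pair, the sums of the $V_i$ over the two arms are independent. Each lies between $L$ and $U$ in stochastic order. Therefore

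$$\mathbb P(|S_{\mathrm{PM}}|>u+r)\le2\,\mathbb P(U-L>u+r).$$

Conditioning on $L$ and using Equation 2 bounds the last probability by $\mathbb P(L'-L>u)+\varepsilon(r)$. Conditioning on $U$ and using Equation 3 bounds it by $\mathbb P(U-U'>u)+\varepsilon(r)$. By symmetry of the two differences, it is at most $\ell(u)/2+\varepsilon(r)$. This proves the theorem. ∎

*Proof of the corollary.* Here $V_i\in[0,2]$, so $\varepsilon(2)=0$ and $t_q(\mathrm{PM})\le2t_q^*+2$. Dividing by $2n$ gives the first claim.

For the converse, put $K':=\lceil2K\rceil$, so that the assumed designs satisfy $t_q(\boldsymbol W)\le ct_q^*+K'$. Take an even $k>K'$ and $2n=8k$. Divide the subjects, in order, into low, middle and high groups of sizes $3k$, $4k$ and $k$. Set $Y_{C,i}=0$. Choose $p>0$ small enough that

$$1-q:=2^{4k}p^{2k+1}<\min\Big\{\frac14,\ \frac12p^{2k}(1-p)^{4k}\Big\}.$$

Let $\boldsymbol W$ be the assumed design for this $n$ and $q$.

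First let $V_i$ be the indicator of the high group, and then the indicator of the middle and high groups together. Both models are ordered and have $t_q^*=0$. So with probability at least $2q-1\ge1/2$,

$$\Big|\sum_{\text{high}}W_i\Big|\le K'\quad\text{and}\quad\Big|\sum_{\text{middle}}W_i\Big|\le2K'.\tag{4}$$

Now let $V_i$ be $0$, Bernoulli$(p)$ and $1$ in the three groups. Treating the middle group gives $|S_{\boldsymbol w}|\le k$ unless that group has more than $2k$ successes. This has probability at most $2^{4k}p^{2k+1}$, so $t_q^*\le k$.

On the event in Equation 4, at least $2k-K'$ middle subjects are treated. Conditional on $\boldsymbol W$, choose $2k-K'$ of them. With probability at least $p^{2k}(1-p)^{4k}$, these are exactly the successes in the middle group, and then $S_{\boldsymbol W}\ge2k-2K'$. By the choice of $p$, this implies $t_q(\boldsymbol W)\ge2k-2K'$. Thus $2k-2K'\le ck+K'$, and letting $k\to\infty$ gives $c\ge2$. ∎

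### A.4 Allocations with Prescribed Imbalances

**Lemma A.2.** *Suppose Assumption 3.1 holds and the numbers $g_i$ are uniformly bounded. Let*

$$G_n:=\min_{a_0,a_1}\frac1{2n}\sum_i|g_i-a_0-a_1\mu_i|.$$

*The minimizing coefficients are uniformly bounded for large $n$. For every $\lambda\in[-1,1]$ and every sequence $x_n=o(n)$, there are allocations with*

$$\boldsymbol w^\top\boldsymbol\mu=x_n+o(1),\qquad \frac{\boldsymbol w^\top\boldsymbol g}{2n}=\lambda G_n+o(1).$$

*Proof.* On the set $|a_0|+|a_1|=1$, the average of $|a_0+a_1\mu_i|$ converges uniformly to $\int|a_0+a_1m|\,d\nu$, which is bounded away from zero. At a minimizer, this average is at most $2\max_i|g_i|$. The minimizers are therefore bounded. The same argument applies after deleting $o(n)$ subjects, so such a deletion changes the minimal sum of absolute residuals by $o(n)$.

Fix $\eta>0$. The support of $\nu$ is bounded and infinite, so it contains two points less than $\eta$ apart. Surround them by open intervals at distance $d>0$ from each other, whose union has diameter at most $\eta$. For large $n$, each interval contains a fixed positive fraction of the $\mu_i$. Reserve

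$$k_n:=\lceil(|x_n|+5M)/d\rceil=o(n)$$

disjoint couples of subjects, each with one mean in each interval.

On the remaining subjects, linear programming duality gives

$$\max\{\boldsymbol v^\top\boldsymbol g:\ |v_i|\le1,\ \boldsymbol v^\top\boldsymbol1=\boldsymbol v^\top\boldsymbol\mu=0\}=2nG_n+o(n).$$

Add the constraint that $\boldsymbol v^\top\boldsymbol g$ equals $\lambda$ times this maximum. The resulting polytope is nonempty. It has three equality constraints, so a vertex has at most three coordinates in $(-1,1)$.

Round these coordinates to the nearest sign. The coordinate sum is now even and at most three in absolute value, so at most one sign change makes it zero. The total change in $\ell_1$ norm is at most five. These subjects thus contribute at most $5M$ in absolute value to $\boldsymbol w^\top\boldsymbol\mu$, and they contribute $2n\lambda G_n+o(n)$ to $\boldsymbol w^\top\boldsymbol g$.

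Finally, split each reserved couple. Start with the smaller mean treated in every couple and reverse the couples one at a time. Their contribution to $\boldsymbol w^\top\boldsymbol\mu$ moves from at most $-k_nd$ to at least $k_nd$, in steps of at most $2\eta$. At some step, $|\boldsymbol w^\top\boldsymbol\mu-x_n|\le\eta$. Their contribution to $\boldsymbol w^\top\boldsymbol g$ is $o(n)$. Letting $\eta\to0$ sufficiently slowly completes the proof. ∎

### A.5 Proofs of Theorem 3.3 and Corollary 3.3.1

For an allocation $\boldsymbol w$, write $x:=\boldsymbol w^\top\boldsymbol\mu$ and $y:=\boldsymbol w^\top\boldsymbol\kappa/s_n^2$. The quantity $y$ is uniformly bounded. Define

$$H(x,y):=\Big(x+\frac{z^2-3}6\,y\Big)^2-\frac{2z^2-3}{18}\,y^2.$$

Constants $C$ and $c$ below do not depend on $n$ or $\boldsymbol w$.

**Lemma A.3.** *In the setting of Theorem 3.3(a), there are numbers $P_n$ and $\eta_n\to0$, not depending on $\boldsymbol w$, such that for all large $n$ and all allocations,*

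$$\Big|\mathbb P(|S_{\boldsymbol w}|>t_n)-P_n-\frac{z\phi(z)}{s_n^2}H(x,y)\Big|\le\frac{\eta_n(1+x^2)}n+\frac{Cx^4}{n^2}.$$

*Proof.* Changing the sign of $w_i$ conjugates one factor of the characteristic function. The allocation therefore affects only its phase:

$$\mathbb Ee^{\mathrm iuS_{\boldsymbol w}/s_n}=R_n(u)e^{\mathrm i\psi_{\boldsymbol w}(u)},\qquad R_n(u):=\prod_i|\mathbb Ee^{\mathrm iuV_i/s_n}|.$$

The fourth moment bound gives a $\theta_0>0$ such that, uniformly in $i$ and $|\theta|\le\theta_0$,

$$\log\mathbb Ee^{\mathrm i\theta(V_i-\mu_i)}=-\rho_i\theta^2/2-\mathrm i\kappa_i\theta^3/6+O(\theta^4).$$

Hence $R_n(u)\to e^{-u^2/2}$ for each $u$, and the phase can be chosen so that

$$|\psi_{\boldsymbol w}(u)-\psi^0(u)|\le\frac{Cu^4}n,\qquad\psi^0(u):=\frac{xu-yu^3/6}{s_n}.\tag{5}$$

The expansion gives Equation 5 for $|u|\le\theta_0s_n$. For larger $|u|$, it suffices to choose the phase within $\pi$ of $\psi^0(u)$.

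Put $z_n:=t_n/s_n$. In the continuous and lattice cases respectively, let

$$K_n(u):=\frac{\sin(z_nu)}{\pi u},\qquad K_n(u):=\frac{\sin(z_nu)}{2\pi s_n\sin(u/(2s_n))}\,\mathbf 1\{|u|\le\pi s_n\}.$$

Fourier inversion gives $\mathbb P(|S_{\boldsymbol w}|\le t_n)=\int K_nR_n\cos\psi_{\boldsymbol w}$. With $P_n:=1-\int K_nR_n$,

$$\mathbb P(|S_{\boldsymbol w}|>t_n)=P_n+\int K_nR_n\,(1-\cos\psi_{\boldsymbol w}).\tag{6}$$

In both cases $|K_n|\le z_n/2$ and $K_n(u)\to\sin(zu)/(\pi u)$. On the support of $K_n$, Assumption 3.3 and Bernoulli's inequality give, for $c_0n\ge7$,

$$R_n(u)\le\Big(1+\frac{u^2}{s_n^2}\Big)^{-c_0n}\le\Big(1+\frac{c_0nu^2}{7s_n^2}\Big)^{-7}\le(1+cu^2)^{-7}.\tag{7}$$

Let $h:=(1+|x|)/\sqrt n$, so that $|\psi^0(u)|\le Ch(1+|u|)^3$. For real $a$ and $b$,

$$|1-\cos a-b^2/2|\le|a-b|\,(|b|+|a-b|)+b^4/24.$$

Together with Equation 5, this yields

$$\big|1-\cos\psi_{\boldsymbol w}(u)-\psi^0(u)^2/2\big|\le C\Big(\frac hn+h^4\Big)(1+|u|)^{12}.$$

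By Equation 7, replacing $1-\cos\psi_{\boldsymbol w}$ with $(\psi^0)^2/2$ in Equation 6 costs at most $C(h/n+h^4)$. This is within the claimed error.

By dominated convergence, $\frac12\int K_nR_nu^k\,du$ tends to

$$z\phi(z),\qquad-(z^3-3z)\phi(z),\qquad(z^5-10z^3+15z)\phi(z)$$

for $k=2,4,6$. These values follow by differentiating $\phi(z)=\frac1{2\pi}\int\cos(zu)e^{-u^2/2}du$. Up to a uniform error $o(1)(1+x^2)/n$, the integral $\frac12\int K_nR_n(\psi^0)^2$ is therefore

$$\frac{z\phi(z)}{s_n^2}\Big(x^2+\frac{z^2-3}3xy+\frac{z^4-10z^2+15}{36}y^2\Big).$$

Completing the square gives $H(x,y)$. ∎

*Proof of (a).* Under PM, $x$ and $y$ are sums with independent random signs. Thus $\mathbb Ex^2=D_n^2$, $\mathbb Ex^4\le3D_n^4$ and $\mathbb Ey^2=O(1/n)$. Averaging Lemma A.3 and using $D_n^2=o(n)$ gives

$$\mathbb P(|S_{\mathrm{PM}}|>t_n)=P_n+\frac{z\phi(z)}{s_n^2}\big(D_n^2+o(1+D_n^2)\big).\tag{8}$$

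Put $H_n:=(2z^2-3)_+\Gamma_n^2/(18\bar\rho^2)$. Apply Lemma A.2 with $g_i=\kappa_i$. If $z^2>3/2$, take $\lambda=1$ and $x_n=-(z^2-3)\Gamma_n/(6\bar\rho)$. Otherwise take $\lambda=x_n=0$. This gives comparison allocations with bounded $x$ and $H(x,y)=-H_n+o(1)$.

Now let $\boldsymbol w$ minimize the tail probability. By Lyapunov's theorem, $(S_{\boldsymbol w}-x)/s_n$ converges to a standard normal variable $Z$ along any sequence of allocations. Suppose $x/s_n$ had a nonzero subsequential limit $b$, possibly infinite. The tail probability would then tend to $\mathbb P(|Z+b|>z)$, which exceeds the limit $\mathbb P(|Z|>z)$ for the comparison allocations. Hence $x/s_n\to0$.

Lemma A.3 and minimality now give $H(x,y)\le-H_n+o(1+x^2)$. Since $y$ is bounded, so is $x$. The regression coefficients are bounded and $\boldsymbol w^\top\boldsymbol1=0$, so

$$\boldsymbol w^\top\boldsymbol\kappa=\boldsymbol w^\top\boldsymbol e+O(1),\qquad\boldsymbol w^\top\boldsymbol e=2n\Gamma_n-2\sum_{i:\,w_ie_i<0}|e_i|.\tag{9}$$

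In particular $|y|\le\Gamma_n/\bar\rho+o(1)$, which implies $H(x,y)\ge-H_n+o(1)$. Thus the minimizers have $H(x,y)=-H_n+o(1)$, and

$$\min_{\boldsymbol W}\mathbb P(|S_{\boldsymbol W}|>t_n)=P_n-\frac{z\phi(z)}{s_n^2}\big(H_n+o(1)\big).$$

Subtracting this from Equation 8 proves (a).

*Proof of (b).* Under PM, Equation 5 gives $\psi_{\boldsymbol W}(u)\to0$ in probability for each $u$. By Equation 7 and Fourier inversion, the density of $S_{\mathrm{PM}}/s_n$ converges uniformly to $\phi$. Hence $t_q(\mathrm{PM})/s_n\to z$.

The subsequence argument in (a) shows that $\limsup_n\max_{\boldsymbol w}\mathbb P(|S_{\boldsymbol w}|\le z's_n)\le2\Phi(z')-1<q$ for $0<z'<z$. Since $t_q^*\le t_q(\mathrm{PM})$, we also have $t_q^*/s_n\to z$.

For large $n$, every $S_{\boldsymbol w}$ has a density. Therefore $\min_{\boldsymbol w}\mathbb P(|S_{\boldsymbol w}|>t_q^*)=1-q$, and every allocation attaining $T_q^*$ attains this minimum. With $t_n=t_q^*$, the left side of (a) equals

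$$\mathbb P\big(t_q^*<|S_{\mathrm{PM}}|\le t_q(\mathrm{PM})\big)=(2\phi(z)+o(1))\,\frac{t_q(\mathrm{PM})-t_q^*}{s_n}=(z\phi(z)+o(1))\Big(\frac{T_q(\mathrm{PM})}{T_q^*}-1\Big).$$

Part (b) follows.

*Proof of (c).* Exchange the arms if necessary so that $y\ge0$. We have shown that the minimizers satisfy $y\le\Gamma_n/\bar\rho+o(1)$ and $H(x,y)=-H_n+o(1)$. When $z^2>3/2$, these force

$$y=\Gamma_n/\bar\rho+o(1),\qquad x+(z^2-3)y/6\to0.$$

Together with Equation 9, these are the two claims. ∎

*Proof of the corollary.* The residual $e_i$ is a cubic in $\mu_i$ with a fixed leading coefficient $c_3\ne0$. Fix $\eta>0$ and discard the subjects whose means are within $\eta$ of the real part of one of its three roots. Since $\nu$ has no atoms, the empirical distribution functions converge uniformly. The discarded fraction is thus at most $\omega(\eta)+o(1)$, where $\omega(\eta)\to0$ as $\eta\to0$.

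The remaining subjects have $|e_i|\ge|c_3|\eta^3$. By (c), all but $o(n)$ of them satisfy $w_i=\operatorname{sign}e_i$. Since $D_n^2=o(n)$, all but $o(n)$ pairs have means less than $\eta$ apart. If neither member of such a pair was discarded, their residuals have the same sign. The fraction of split pairs is therefore at most $2\omega(\eta)+o(1)$. Let $\eta\to0$. ∎

### A.6 Proof of Theorem 3.4

We use the following standard facts (Feller, 1971, Chapter XVII; Samorodnitsky and Taqqu, 1994, Chapter 1). Let $X$ be the mean-zero $\alpha$-stable variable with $x^\alpha\mathbb P(X>x)\to1$ and $x^\alpha\mathbb P(X<-x)\to0$. Write its characteristic function as $e^{-\Psi}$. Then $\Psi(c\theta)=c^\alpha\Psi(\theta)$ for $c>0$, and

$$\log\mathbb Ee^{\mathrm i\theta(\xi_1-1)}=-C_0\Psi(\theta)+o(|\theta|^\alpha)\quad\text{as }\theta\to0.$$

For $\beta\in[-1,1]$, put $p_\beta:=(1+\beta)/2$. With $X'$ an independent copy of $X$, the stable variable

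$$X_\beta:=p_\beta^{1/\alpha}X-(1-p_\beta)^{1/\alpha}X'$$

has a continuous, strictly increasing distribution function.

*The limit in $n$.* Put

$$\sigma_n:=\Big(C_0\sum_i\mu_i^\alpha\Big)^{1/\alpha},\qquad b(\boldsymbol w):=\frac{\boldsymbol w^\top\boldsymbol\mu}{\sigma_n},\qquad\beta(\boldsymbol w):=\frac{\sum_iw_i\mu_i^\alpha}{\sum_i\mu_i^\alpha}.$$

Here $\sigma_n$ is of order $n^{1/\alpha}$. For each $u$, uniformly in $\boldsymbol w$,

$$\mathbb Ee^{\mathrm iuS_{\boldsymbol w}/\sigma_n}=\exp\big\{\mathrm iu\,b(\boldsymbol w)-p_{\beta(\boldsymbol w)}\Psi(u)-(1-p_{\beta(\boldsymbol w)})\Psi(-u)+o(1)\big\}.$$

Let $h_q(\beta,b)$ be the $q$-quantile of $|X_\beta+b|$. If $(\beta(\boldsymbol w),b(\boldsymbol w))\to(\beta,b)$, then $t_q(\boldsymbol w)/\sigma_n\to h_q(\beta,b)$.

Under PM, the numerators of $b(\boldsymbol W)$ and $\beta(\boldsymbol W)$ have second moments $O(n)$. Both ratios tend to zero in probability, so $t_q(\mathrm{PM})/\sigma_n\to h_q(0,0)$.

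Along optimal allocations, $b(\boldsymbol w)$ must then be bounded, since otherwise their scaled quantiles would diverge along a subsequence. Hence $\boldsymbol w^\top\boldsymbol\mu=o(n)$, and for fixed $a_0,a_1$,

$$\Big|\sum_iw_i\mu_i^\alpha\Big|\le\sum_i|\mu_i^\alpha-a_0-a_1\mu_i|+o(n).$$

Every limit point of $\beta(\boldsymbol w)$ therefore lies in $[-\beta_*,\beta_*]$.

Conversely, apply Lemma A.2 with $g_i=\mu_i^\alpha$ and $x_n=b\sigma_n$. Boundedness of the minimizing coefficients gives $G_n\to\beta_*\int m^\alpha d\nu$. So every $(\beta,b)\in[-\beta_*,\beta_*]\times\mathbb R$ is attained in the limit, and

$$\frac{t_q^*}{\sigma_n}\to h_q^*:=\min_{|\beta|\le\beta_*,\ b\in\mathbb R}h_q(\beta,b)>0.$$

*The limit in $q$.* As $x\to\infty$, uniformly in $\beta$,

$$x^\alpha\mathbb P(X_\beta>x)\to p_\beta,\qquad x^\alpha\mathbb P(X_\beta<-x)\to1-p_\beta.\tag{10}$$

To see the first limit, write $X_\beta=A+B$ with $A=p_\beta^{1/\alpha}X$, and let $x\to\infty$ and then $\eta\to0$ in

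$$\mathbb P(A>(1+\eta)x)\,\mathbb P(B\ge-\eta x)\le\mathbb P(A+B>x)\le\mathbb P(A>(1-\eta)x)+\mathbb P(B>\eta x).$$

The second limit follows by symmetry.

Let $r_q:=(1-q)^{-1/\alpha}$. For fixed $u,v>0$, Equation 10 gives, uniformly in $\beta$ as $q\to1$,

$$\frac{\mathbb P(X_\beta\notin[-vr_q,ur_q])}{1-q}\to p_\beta u^{-\alpha}+(1-p_\beta)v^{-\alpha}.\tag{11}$$

In particular, $h_q(0,0)/r_q\to1$. By Hölder's inequality, the infimum of $u+v$ subject to the right side being at most one is

$$J(\beta):=\big[p_\beta^{1/(1+\alpha)}+(1-p_\beta)^{1/(1+\alpha)}\big]^{(1+\alpha)/\alpha}.$$

This function is strictly decreasing in $|\beta|$, from $J(0)=2$ to $J(1)=1$. Choosing $u,v$ that satisfy the constraint strictly at $\beta_*$ gives $\limsup 2h_q^*/r_q\le J(\beta_*)$.

For the reverse inequality, consider the optimal intervals, of length $2h_q^*$. The family $\{X_\beta\}$ is tight, so these intervals meet a fixed bounded set when $q$ is near one. Along any sequence $q\to1$, pass to a subsequence on which the optimal $\beta$ converges and the endpoints divided by $r_q$ converge to $-v\le0\le u$. Applying Equation 11 with $u+\eta$ and $v+\eta$ gives $u+v+2\eta\ge J(\beta_*)$ for every $\eta>0$. Thus $2h_q^*/r_q\to J(\beta_*)$, and

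$$\Big(\frac{h_q(0,0)}{h_q^*}\Big)^2\to\frac4{J(\beta_*)^2},$$

which is the stated limit.

*The range of the limit.* A line meets $m\mapsto m^\alpha$ at most twice on $[0,\infty)$, while the support of $\nu$ is infinite. Hence $\beta_*>0$ and the limit exceeds one. Taking $a_0=a_1=0$ shows $\beta_*\le1$.

Finally, let $\nu$ put mass $1-\eta$ uniformly on $[1,2]$ and mass $\eta$ at $K:=\eta^{-2/(1+\alpha)}$. As $\eta\to0$, we have $\eta K\to0$ and $\eta K^\alpha\to\infty$. Let $f$ equal one at $K$ and be affine on $[1,2]$, with $\int f\,d\nu=\int mf\,d\nu=0$. Then $f=O(\eta K)$ on $[1,2]$, so $|f|\le1$ for small $\eta$. Consequently,

$$\beta_*\ge\frac{\int m^\alpha f\,d\nu}{\int m^\alpha\,d\nu}\to1,$$

and the limit in the theorem tends to four. ∎
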